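# One Color Too Many: A Short Proof that the Homomorphism Distortion Dominates the WL Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph homomorphism distortion of Carrasco et al. (2025) compares attributed graphs through both their structure and their features. Their main theorem states that, for stable Weisfeiler–Leman (WL) colorings, $\mathrm d_{\mathrm{WL}}\le \mathrm d_{\mathrm H}\le \mathrm d_{\mathrm{HD}}$. Existing arguments for the first inequality determine the proportions of the colors, either by the Perron–Frobenius theorem or by propagating ratios. We observe that it is enough to ask which of the two graphs has *more* vertices of a color. The resulting proof (i) rests on a single line of counting, (ii) uses no auxiliary result, and (iii) shows in the same step that connected graphs of equal order that WL distinguishes have no color in common. We also determine exactly when the theorem holds for graphs of different orders.

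## 1 Introduction

The WL test compares two graphs by counting how often each color occurs in them. The Hausdorff distance $\mathrm d_{\mathrm H}$ sees only *which* colors occur, so it appears to discard information. Carrasco et al. (2025) show that it nevertheless dominates the WL distance $\mathrm d_{\mathrm{WL}}$, and that their homomorphism distortion $\mathrm d_{\mathrm{HD}}$ dominates both. The substance of this theorem is the passage from different multiplicities to different colors.

**From proportions to majorities.** The original proof builds a Markov chain on the colors, identifies a stationary vector, proves its uniqueness by Perron–Frobenius, and recovers the histogram from it.

A more elementary route comes from graph coverings and equitable partitions (Angluin, 1980; Leighton, 1982; Fiala et al., 2008), and it is the simplest earlier one that we know. It has three steps:

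1. Connected graphs that share one stable color share all of them (Krebs & Verbitsky, 2015, Lemma 2.8).
2. By double counting edges, the ratio of a color's multiplicities in the two graphs is the same for all colors. Neumann (2010, Section 1) presents Leighton's form of this computation.
3. Summing over the colors identifies that ratio with the ratio of the orders.

The closest recent statement is Lemma 2.5(b) of Lu & Li (2026): connected graphs with a common stable color have the same colors in the same proportions.

We keep the double count, which is classical and is also used by Carrasco et al., but we propagate only a strict inequality. If one color is more frequent in $G$ than in $H$, then so is every adjacent color, and hence every color of $G$.

This note makes the following **contributions**:

- We prove the theorem directly from the definitions, without eigenvectors, ratios, normalization, or a preliminary comparison of color sets.
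- We derive the consequences for WL distinguishability and for the induced topologies.
- We show that the equal-order assumption, which the original proof uses but its statement omits, cannot be dropped, and we describe all exceptions.

## 2 Background

Graphs are finite, nonempty, simple, and undirected, and $|G|$ is the order of $G$. Carrasco et al. assume connectedness throughout; we state it where it is needed. An *attributed graph* carries a function $f_G\colon V(G)\to\mathcal X$ into a normed space shared by all graphs. A *homomorphism* is a vertex map that sends edges to edges, and $\operatorname{Hom}(G,H)$ is the set of homomorphisms from $G$ to $H$.

*Color refinement*, or 1-WL, starts from an initial coloring, which is constant unless stated otherwise. Each round separates equally colored vertices that have different numbers of neighbors of some color. The process stops when no class splits.

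## 3 Homomorphism Distortion and the Hausdorff Distance

We first recall the two distances that make sense for arbitrary attributes. All proofs are given in full in the appendices.

**Definition 1** (Carrasco et al., 2025). For attributed graphs $G,H$, let

$$
\delta(G,H)=\max_{v\in V(G)}\ \min_{w\in V(H)}\|f_G(v)-f_H(w)\|,
$$

$$
\operatorname{dis}(G,H)=\inf_{\varphi\in\operatorname{Hom}(G,H)}\ \max_{v\in V(G)}\|f_G(v)-f_H(\varphi(v))\|,
$$

with $\inf\emptyset=\infty$. The *Hausdorff distance* and the *homomorphism distortion* are

$$
\mathrm d_{\mathrm H}(G,H)=\max\{\delta(G,H),\delta(H,G)\},\qquad
\mathrm d_{\mathrm{HD}}(G,H)=\max\{\operatorname{dis}(G,H),\operatorname{dis}(H,G)\}.
$$

**Theorem 1** (Hausdorff bound; Carrasco et al., 2025). *All attributed graphs $G,H$ satisfy $\mathrm d_{\mathrm H}(G,H)\le \mathrm d_{\mathrm{HD}}(G,H)$.*

This is the easy half of the main theorem. Our proof of it is the original argument in condensed form.

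## 4 The WL Distance and Heavy Colors

To compare colors across two graphs, we must name them consistently.

**Definition 2** (WL coloring). A *WL coloring* of $G$ and $H$ is a map $c\colon V(G)\sqcup V(H)\to\mathbb N$ obtained by running color refinement on the disjoint union until it stops and naming the classes by distinct integers. The attributes $f_G,f_H$ are the restrictions of $c$, with $\mathcal X=(\mathbb R,|\cdot|)$.

The main proof uses only the stopping condition, so it applies to any initial coloring:

> **Stability.** For all colors $i,j$, every vertex of color $i$, in either graph, has the same number $d_{ij}$ of neighbors of color $j$.

**Definition 3** (WL distance). Let $N_i(G)$ be the number of vertices of color $i$ in $G$. We set $\mathrm d_{\mathrm{WL}}(G,H)=0$ if $N_i(G)=N_i(H)$ for all $i$, and $\mathrm d_{\mathrm{WL}}(G,H)=1$ otherwise.

The main theorem is the one that Carrasco et al. call "Discriminative power of coloring."

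**Theorem 2** (Ordering of the distances). *Let $G,H$ be connected graphs of the same order with a WL coloring. Then*

$$
\mathrm d_{\mathrm{WL}}(G,H)\le \mathrm d_{\mathrm H}(G,H)\le \mathrm d_{\mathrm{HD}}(G,H). \tag{1}
$$

*Moreover, if $\mathrm d_{\mathrm{WL}}(G,H)=1$, then $G$ and $H$ have no color in common.*

These are the hypotheses of the original proof, whose histogram lemma concerns two connected graphs of order $n$ with common numbers $d_{ij}$. The printed theorem does not repeat the condition on the orders, and Section 5 shows that it is false without it. The next result settles all remaining pairs of connected graphs.

**Proposition 1** (Different orders). *Let $G,H$ be connected graphs of different orders with a WL coloring. Then (1) holds if and only if they have no color in common. Consequently, if each vertex is initially colored by the order of its graph, then (1) holds for all pairs of connected graphs.*

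Theorem 2 also yields the two accompanying results of Carrasco et al. on WL. To color a finite family consistently, we refine the disjoint union of all its members.

**Corollary 1** (Distinguishability and topologies). *On the connected graphs of order $n$, with their WL coloring, the following hold.*

1. *If WL distinguishes $G$ and $H$, then both $\operatorname{dis}(G,H)$ and $\operatorname{dis}(H,G)$ are at least $1$.*
2. *Every $\mathrm d_{\mathrm{WL}}$-open set is $\mathrm d_{\mathrm{HD}}$-open. The converse fails for $n=6$.*

## 5 Examples

Three small examples explain the hypotheses of Theorem 2.

**The orders must agree.** All vertices of the cycles $C_4$ and $C_6$ receive the same color. Each cycle is bipartite and therefore maps homomorphically onto an edge of the other. Thus $\mathrm d_{\mathrm H}=\mathrm d_{\mathrm{HD}}=0$, whereas $\mathrm d_{\mathrm{WL}}=1$.

**Connectedness cannot be dropped.** On five vertices, let $G$ have one edge and let $H$ have two disjoint edges. Both graphs have the same two colors, for degrees $0$ and $1$, with different multiplicities. Hence $\mathrm d_{\mathrm H}=0$ and $\mathrm d_{\mathrm{WL}}=1$.

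**Color names must be shared.** The path $P_4$ has stable classes of sizes $2,2$, and the star $K_{1,3}$ has stable classes of sizes $3,1$. Naming the classes $1,2$ separately in each graph would again give $\mathrm d_{\mathrm H}=0$ and $\mathrm d_{\mathrm{WL}}=1$.

## 6 Discussion

The ordering of the three distances follows from one observation: a surplus of one color spreads along edges. Compared with the original proof, this removes the histogram lemma and its Markov chain altogether. Compared with the covering argument, it replaces the three steps of Section 1 by a single propagation. We never divide by a multiplicity, so we need not first arrange that each color occurs in both graphs. No constant of proportionality arises, so none has to be evaluated.

**Limitations.** The contribution is the proof. The disjointness of the color sets also follows from Lu & Li (2026), and the spreading argument in Proposition 1 is the known first step of the covering route. Since that route is already elementary and uses the same double count, our saving over it is smaller than our saving over the original proof. Finally, our argument needs a stable coloring and makes no claim about colorings obtained after a fixed number of rounds.

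## Appendix A: Proofs of the Two Theorems

**Theorem 1.** *All attributed graphs satisfy $\mathrm d_{\mathrm H}\le \mathrm d_{\mathrm{HD}}$.*

*Proof.* For every $\varphi\in\operatorname{Hom}(G,H)$ and $v\in V(G)$,

$$
\min_{w\in V(H)}\|f_G(v)-f_H(w)\|\le\|f_G(v)-f_H(\varphi(v))\|.
$$

Taking the maximum over $v$ and then the infimum over $\varphi$ gives $\delta(G,H)\le\operatorname{dis}(G,H)$. The same holds with $G$ and $H$ exchanged. ∎

**Theorem 2.** *Connected graphs $G,H$ of the same order with a WL coloring satisfy $\mathrm d_{\mathrm{WL}}\le\mathrm d_{\mathrm H}\le\mathrm d_{\mathrm{HD}}$. If $\mathrm d_{\mathrm{WL}}=1$, they have no color in common.*

*Proof.* The second inequality was just proved, and the first is trivial if $\mathrm d_{\mathrm{WL}}=0$. Suppose that the histograms differ. Call a color $i$ *$G$-heavy* if $N_i(G)>N_i(H)$, and *$H$-heavy* if $N_i(H)>N_i(G)$. Since $|G|=|H|$, some vertex of $G$ has a $G$-heavy color.

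If a vertex of $G$-heavy color $i$ has a neighbor of color $j$, then $d_{ij}>0$, and so

$$
N_j(G)\,d_{ji}\;=\;N_i(G)\,d_{ij}\;>\;N_i(H)\,d_{ij}\;=\;N_j(H)\,d_{ji}.
$$

Each equality counts, in two ways, the ordered pairs of adjacent vertices with colors $(i,j)$ in one graph. Hence $j$ is $G$-heavy too.

As $G$ is connected, every color of $G$ is $G$-heavy. By symmetry, every color of $H$ is $H$-heavy. No color is both, so the graphs share no color. Distinct integers differ by at least $1$, so $\mathrm d_{\mathrm H}\ge1$. ∎

## Appendix B: Proofs of the Consequences

**Proposition 1.** *Connected graphs of different orders satisfy (1) if and only if they share no color. With the order as the initial color, all pairs of connected graphs satisfy (1).*

*Proof.* Different orders give $\mathrm d_{\mathrm{WL}}=1$. If no color is shared, then $\mathrm d_{\mathrm H}\ge1$, and Theorem 1 completes (1).

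Suppose that some color is shared. By stability, whenever $i$ occurs in both graphs, so does every $j$ with $d_{ij}>0$. Since both graphs are connected, all their colors are shared. Then $\mathrm d_{\mathrm H}=0$ and (1) fails.

Finally, refinement never merges classes. With the order as the initial color, graphs of different orders therefore share no color. Graphs of equal order are covered by Theorem 2. ∎

**Corollary 1.** *On connected graphs of order $n$, pairs distinguished by WL have distortion at least $1$ in both directions. The $\mathrm d_{\mathrm{HD}}$-topology refines the $\mathrm d_{\mathrm{WL}}$-topology, strictly for $n=6$.*

*Proof.* If WL distinguishes $G$ and $H$, Theorem 2 gives $|c(v)-c(w)|\ge1$ for all $v\in V(G)$ and $w\in V(H)$. This proves the first claim.

By (1), each $\mathrm d_{\mathrm{WL}}$-ball contains the $\mathrm d_{\mathrm{HD}}$-ball with the same center and radius. This gives the inclusion of topologies.

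For strictness, let $B$ be the set of connected bipartite graphs of order $6$. A graph at finite $\mathrm d_{\mathrm{HD}}$-distance from a member of $B$ maps homomorphically to that member and is therefore bipartite. Thus $B$ is $\mathrm d_{\mathrm{HD}}$-open. However, $K_{3,3}$ and the triangular prism are both $3$-regular of order $6$, so their WL distance is $0$. Only the former lies in $B$, so $B$ is not $\mathrm d_{\mathrm{WL}}$-open. ∎
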